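# GRADIENT LEAKAGE: A SHARP THRESHOLD FOR FULL-BATCH METHODS ON CONVEX, ZIPF-IMBALANCED CLUSTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sign and spectral updates cancel the frequencies of imbalanced gradient clusters when each cluster occupies its own block of coordinates or singular directions. Measured gradients have this property only approximately. We determine how accurate the approximation must be in the worst case, for smooth, convex, interpolating losses with $m$ exactly orthogonal clusters and Zipf frequencies. Let $n=m^{1-\varepsilon}$, where $\varepsilon$ is the target error, and let each per-sample gradient leak at most a fraction $\mu$ of its norm out of its block. Up to logarithmic factors, the complexity jumps at $\mu=n^{-1/2}$. Below this threshold, a normalized method needs $O(\log^2m)$ steps, for known coordinate blocks or unknown spectral blocks of bounded width. Above it, in high dimension, every randomized full-batch first-order method needs $\tilde\Omega(\sqrt n)$ steps, even if it is given the blocks. Nesterov's method attains that rate with no alignment at all. For linear layers, whose per-sample gradients have rank one, we prove the same lower bound for Muon and Shampoo started at zero, with pairwise overlaps $\tilde O(n^{-1/3})$. If a linear layer has exactly column-orthogonal clusters and row overlap $\mu$, input whitening needs $\tilde O(1+\mu\sqrt n)$ steps. This exponent is optimal among those that do not depend on the distance to the solution.

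## 1 INTRODUCTION

Frequency imbalance is a leading explanation for the advantage of Adam and Muon over gradient descent (Kunstner and Bach, 2025; Wang et al., 2026). The paper *Gradient Cluster Imbalance* (Anonymous, 2027), hereafter GCI, gives it a general form. Per-sample gradients fall into orthogonal clusters of unequal frequency, and gradient descent is slow on the rare ones. If the clusters are also aligned with coordinates or with singular directions, sign or spectral descent removes the frequencies from the update.

That argument needs exact alignment. The measurements in GCI show small violations, with column spaces better separated than row spaces, and the paper leaves a theory under relaxed assumptions open. Existing results do not supply one. Analyses of Muon on associative memories use orthogonal embeddings (Wang et al., 2026; Li et al., 2026) or Gaussian ones (Kim et al., 2026). The lower bounds of Ma et al. (2026) and Du and Su (2026) concern particular families of updates. General oracle lower bounds (Simchowitz, 2018; Kelner et al., 2022) hide the problem behind an arbitrary rotation, which destroys alignment altogether.

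We therefore ask: how far from exact alignment can the clusters be before no optimizer can profit from it?

### 1.1 CONTRIBUTIONS

We work in the smooth convex model of GCI, with Zipf frequencies, interpolation and full-batch gradients. Error $\varepsilon$ corresponds to fitting the $n=m^{1-\varepsilon}$ most frequent clusters. Lower bounds use a dimension polynomial in $m$.

**A threshold for alignment.** For known coordinate blocks, or spectral blocks of bounded width, the worst-case complexity jumps from $O(\log^2m)$ to $\tilde\Theta(\sqrt n)$ as the leakage crosses a polylogarithmic window around $n^{-1/2}$ (Theorems 1 and 2). A violation that vanishes polynomially in $m$ can thus remove the whole benefit of alignment, for every first-order method.

**Rank-one gradients.** The pairwise overlaps measured in GCI do not certify that Muon is fast. We construct a linear layer with all overlaps $\tilde O(n^{-1/3})$ on which Muon and Shampoo, started at zero, need $\tilde\Omega(\sqrt n)$ steps (Theorem 3).

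**One-sided orthogonality.** In a linear layer with known inputs and exactly orthogonal column spaces, the loss of speed is gradual. Row overlap $\mu$ costs $\tilde O(1+\mu\sqrt n)$ steps. For each $\delta>0$, this is optimal up to a factor $\tilde O(m^\delta)$ once the distance to the solution is a large enough constant (Theorem 4).

## 2 STRUCTURE IN GRADIENTS AND APPROXIMATE ALIGNMENT

The objective is $\mathcal L=\sum_{k=1}^m\pi_k\mathcal L_k$, where $\mathcal L_k(W)=\mathbb E_k[\ell(W;z)]$ averages over the samples $z$ of cluster $k$. Unmarked norms are Euclidean or Frobenius.

A system of *blocks* is a family of projections $\Pi_1,\dots,\Pi_m$ of one of two kinds. *Coordinate blocks* project onto disjoint sets of coordinates. *Spectral blocks of width $r$* have the form $\Pi_kW=U_kWV_k$, for orthogonal projections with $U_jU_k=0$ and $V_jV_k=0$ when $j\ne k$, and $\operatorname{rank}V_k\le r$.

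**Definition 1 (Leakage).** *The leakage is at most $\mu$ if, for all $W$, all $k$ and all $z$ in cluster $k$,*
$$\|\nabla\ell(W;z)-\Pi_k\nabla\ell(W;z)\|\le\mu\|\nabla\ell(W;z)\|.$$

Zero leakage is the axis alignment or spectral alignment of GCI (Assumptions 3 and 4 there). We also use the statistics from its Appendix E.2.

**Definition 2 (Overlap).** *Let $G,G'$ be nonzero per-sample gradients from different clusters, at any two points. Their row overlap is $\|GG'^\top\|/(\|G\|\|G'\|)$ and their column overlap is $\|G^\top G'\|/(\|G\|\|G'\|)$.*

### 2.1 Small leakage can move the average gradient

**Example 1.** *Let $e_1,\dots,e_g,a$ be orthonormal, and give cluster $k\le g$ the gradient direction*
$$x_k=e_k-\frac1g\sum_{i=1}^ge_i+\frac a{\sqrt g}.$$
*The $x_k$ are orthonormal, and $x_k$ leaks at most $\sqrt{2/g}$ out of the block spanned by $e_k$. Yet $\sum_kx_k=\sqrt g\,a$.*

Each gradient is almost aligned, but their average lies entirely outside their blocks. The direction $a$ can be placed in the block of the most frequent cluster, where large steps are unstable.

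## 3 LEAKAGE AND OPTIMIZATION DYNAMICS

Write $\Delta(W)=\mathcal L(W)-\min\mathcal L$ and $\Delta_k(W)=\mathcal L_k(W)-\min\mathcal L_k$. The following hold throughout.

**Condition 1.** *The losses $\ell(\cdot;z)$ are convex and 1-smooth, and have a common minimizer.*

**Assumption 1 (Orthogonal Zipf clusters).** *The frequencies are $\pi_k=1/(kH_m)$, where $H_m=\sum_{k\le m}1/k$. For $z,z'$ in different clusters, $\langle\nabla\ell(W;z),\nabla\ell(W';z')\rangle=0$ for all $W,W'$.*

**Assumption 2.** *Each cluster has $\Delta_k(0)\le1/2$ and a minimizer $W_k^*$ with $\|W_k^*\|\le R$.*

This is the model of GCI after rescaling, including the interpolation condition that it uses for SGD. We need no lower bound on $\Delta_k(0)$, but our hard instances all have $\Delta_k(0)=1/2-o(1)$.

Fix $\varepsilon\in(0,1)$ and $R>1$, and set $n=m^{1-\varepsilon}$. All statements are for sufficiently large $m$, and constants may depend on $\varepsilon$, $R$ and any fixed $\delta$. A *first-order method* queries $(\mathcal L,\nabla\mathcal L)$ at one point per step and then outputs a point $\hat W$. It may be adaptive and randomized, with unlimited computation. It *solves* the problem if $\mathbb E\,\Delta(\hat W)\le\varepsilon/2$.

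When all $\Delta_k(0)=1/2$, Theorem 1 of GCI gives $O(n)$ steps for gradient descent. Nesterov's method needs $O(\sqrt n)$ steps without any alignment (Appendix A.1). This is the rate that alignment has to beat.

### 3.1 Impact on normalized methods

We use one-sided Shampoo (Xie et al., 2025; An et al., 2025). Let $\|X\|_B^2=\operatorname{tr}(XBX^\top)$, $W_1=0$ and $G_t=\nabla\mathcal L(W_t)$. With damping $\sigma>0$, the update is
$$B_t=\Big(\sigma^2I+\sum_{i\le t}G_i^\top G_i\Big)^{1/2},\qquad W_{t+1}=\arg\min_{\|W\|_{\rm op}\le R}\ \langle G_t,W\rangle+\frac1{2R}\|W-W_t\|_{B_t}^2.\tag1$$
The output is the average iterate. The method does not know the blocks.

**Theorem 1.** *Under Condition 1 and Assumptions 1 and 2, suppose the leakage out of some spectral blocks of width $r$ is $\mu\le n^{-1/2}\log^{-2}m$. Then (1), with suitable $\sigma$, solves the problem in $O(r\log^2m)$ steps. If $\mu\le n^{-1/2}m^{-\delta}$ for a fixed $\delta>0$, then $O(r)$ steps suffice.*

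Coordinate blocks reduce to this case. If the partition is known, store coordinate $i$ of block $k$ in entry $(i,k)$ of a matrix, which gives $r=1$. Otherwise store it in entry $(i,i)$, which makes $r$ the largest block size.

*Proof sketch.* Place the solutions of about $n$ clusters in their own blocks. The resulting matrix has operator norm at most $R$ and norm $O(\sqrt n)$, so leakage perturbs each cluster by $O(\mu\sqrt n)$. The regret against this matrix is small because damping keeps the leaked part of the gradient from being amplified. See Appendix A.2. □

### 3.2 Impact on all first-order methods

**Theorem 2.** *There are blocks that are both coordinate blocks and spectral blocks of width one, with the following property. For every first-order method, some quadratic problem with one sample per cluster satisfies Condition 1 and Assumptions 1 and 2, has leakage at most*
$$n^{-1/2}\log^4m,$$
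*and is not solved in $\sqrt n/\log^3m$ steps. The dimension is polynomial in $m$.*

The blocks are fixed in advance, so the method may know them. The bound covers full-batch Adam, Muon, Shampoo and quasi-Newton methods with any tuning.

*Proof sketch.* Apply Example 1 to consecutive groups of slightly fewer than $n$ rare clusters. Each group becomes one direction of low curvature, hidden at random in the block of cluster 1. In that block, any $T$-step method does essentially no better than a residual polynomial $f$ of degree $T$ with $f(0)=1$. Cluster 1 forces $|f|\le2m^2$ on $[0,1]$, so on $[0,1/(2T^2)]$ the polynomial behaves as if its degree were $\log m$. The groups force it to be polylogarithmic on a fine grid near zero. It then stays close to 1 on all groups of curvature well below $1/T^2$. See Appendix B.2. □

## 4 RANK-ONE GRADIENTS AND LINEAR LAYERS

The gradients in Theorem 2 are close to rank one, but do not all have rank one. We now consider a *linear layer*, where $\ell(W;z)=\varphi_z(Wx_z)$ with $\|x_z\|=1$. Its row overlaps are the numbers $|\langle x_z,x_{z'}\rangle|$.

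A *row–column span method* is one whose queries and output have columns in the span of the columns of earlier gradients, and rows in the span of their rows. Started at zero, Shampoo and Muon (with a compact SVD or Newton–Schulz) are such methods, for any momentum, weight decay and step sizes.

**Theorem 3.** *There is a quadratic linear layer with one sample per cluster that satisfies Condition 1 and Assumptions 1 and 2, has all row and column overlaps at most $n^{-1/3}\log^3m$, and is not solved by any row–column span method in $\sqrt n/\log^3m$ steps.*

*Proof sketch.* Lovász (1979) observed that orthonormal representations of a graph and its complement have orthonormal tensor products $u_kv_k^\top$. For a suitable strongly regular graph on $g$ vertices, both families have inner products $O(g^{-1/3})$, and $\sum_ku_kv_k^\top$ has rank one. This replaces Example 1. See Appendix B.3. □

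### 4.1 Orthogonality on one side

GCI finds column overlap to be generally smaller than row overlap. The next result treats the two separately.

**Theorem 4.** *Consider linear layers satisfying Condition 1 and Assumptions 1 and 2, with column overlaps at most $\nu$ and with $|\langle x_z,x_{z'}\rangle|\le\mu$ across clusters.*

*(a) Given $\Sigma=\mathbb E[x_zx_z^\top]$, Nesterov's method in the variable $W\Sigma^{1/2}$ solves the problem in $O\big((1+\mu\sqrt{n(1+n\nu)})\log m\big)$ steps.*

*(b) For each $\delta>0$ there is a constant $R$ such that, for all $\mu\in[n^{-1/2}m^\delta,1]$, no first-order method solves all such problems with $\nu=0$ in $\mu\sqrt n\,m^{-\delta}$ steps. This holds for quadratics in polynomial dimension, even if the method is given every input and its cluster.*

For $\nu=0$ and $\mu=n^{-\beta}$, the best exponent of $n$ that is valid for every $R$ is therefore $\max\{0,\frac12-\beta\}$. For $\nu=\mu$, part (a) beats $\sqrt n$ once $\mu$ is polynomially below $n^{-1/3}$, the scale of Theorem 3.

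*Proof sketch.* Part (a) bounds the whitened norm of an approximate solution. For (b), we spread the inputs of cluster 1 so that, by reweighting them, it can imitate the curvature of any other cluster at strength about $\mu^2$. No single input has overlap above $\mu$ with the imitated cluster. See Appendices A.3 and B.4. □

## 5 DISCUSSION

The speedup that GCI attributes to alignment survives leakage up to about $n^{-1/2}$, and in the worst case no further. The obstruction is collective, so small per-sample violations above this scale cannot rule it out. This agrees with the observation of Zhang et al. (2025) that small off-block Hessian entries can together dominate the change in the gradient. For comparison, a softmax layer that predicts uniformly over $m$ classes leaks exactly $m^{-1/2}$ out of the target row. That is below the threshold, although it describes one point and Definition 1 is global.

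Kelner et al. (2022) give the closest oracle lower bound that we know, for deterministic methods on sums of functions over unknown orthogonal subspaces. In Theorem 2 the methods may be randomized, and each subspace lies within a vanishing angle of a known block. Our reduction to polynomials is a variant, for several commuting matrices, of the block Krylov reduction of Chewi et al. (2023). The span class in Theorem 3 is in the spirit of Du and Su (2026). Input whitening is an established method (Benzing, 2022).

**Limitations.** The results are asymptotic and worst-case, and we have not optimized logarithms. The lower bounds do not cover methods that see per-sample or minibatch gradients. Theorem 3 is proved only for span methods, and Theorem 4 does not determine the exponent for a given $R$.

# APPENDIX

## A PROOFS OF THE UPPER BOUNDS

### A.1 Preliminaries and the rate without alignment

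Condition 1 gives $\Delta=\sum_k\pi_k\Delta_k$ and
$$\mathbb E_k\|\nabla\ell(W;z)\|^2\le2\Delta_k(W).\tag2$$
Each $\mathcal L_k$ depends only on the projection of $W$ onto the span of its per-sample gradients, and these spans are orthogonal (GCI, Lemma 1). We may take $W_k^*$ in that span. Unless stated otherwise, $n'=\lceil e^4n\rceil$, so that
$$\bar\pi:=\sum_{k>n'}\pi_k\le\frac{\log(m/n')}{H_m}\le\varepsilon-\frac4{H_m}.\tag3$$
For a convex $L$-smooth function $f$, $T$ steps of Nesterov's method from zero give, for every $X$ (Nesterov, 2005, Theorem 2),
$$f(\hat W)-f(X)\le2L\|X\|^2/T^2.\tag4$$
By orthogonality, $\mathcal L$ is $(1/H_m)$-smooth, and $X=\sum_{k\le n'}W_k^*$ satisfies $\|X\|^2\le n'R^2$ and $\Delta(X)\le\bar\pi/2$. By (3) and (4), $T=\lceil R\sqrt{n'}\rceil$ steps solve the problem.

### A.2 Proof of Theorem 1

**The comparator.** Let $X=\sum_{k\le n'}\Pi_kW_k^*$, so $\|X\|_{\rm op}\le R$ and $\|X\|^2\le n'R^2$. Definition 1 and (2) give
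$$\|(I-\Pi_k)\nabla\mathcal L_k\|^2\le2\mu^2\Delta_k.\tag5$$
Hence $\sqrt{2\Delta_k}$ is $\mu$-Lipschitz along $\ker\Pi_k$. This kernel contains $X-W_k^*$ if $k\le n'$, and contains $X$ if $k>n'$. With $\zeta=2\mu R\sqrt{n'}$, we get $\sqrt{2\Delta_k(X)}\le\mathbf 1_{k>n'}+\zeta$. Thus $2\Delta(X)\le\bar\pi+3\zeta$ whenever $\zeta\le1$.

**The regret.** This step is the standard AdaGrad argument. For symmetric $B$ and $P\succ0$, expanding $\operatorname{tr}((B-P)P^{-1}(B-P))\ge0$ gives
$$2\operatorname{tr}B\le\operatorname{tr}P+\operatorname{tr}(P^{-1}B^2).\tag6$$
Optimality in (1) gives
$$\langle G_t,W_t-X\rangle\le\frac1{2R}\big(\|W_t-X\|_{B_t}^2-\|W_{t+1}-X\|_{B_t}^2\big)+\frac R2\|G_t\|_{B_t^{-1}}^2.$$
By (6) with $(B,P)=(B_{t-1},B_t)$, we have $\|G_t\|^2_{B_t^{-1}}\le2\operatorname{tr}(B_t-B_{t-1})$. Since $B_t\succeq B_{t-1}$, also $\|W_t-X\|^2_{B_t-B_{t-1}}\le4R^2\operatorname{tr}(B_t-B_{t-1})$. Let $Z=\sum_{t\le T}\Delta(W_t)$. Summing and using convexity,
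$$Z-T\Delta(X)\le\frac{\sigma\|X\|^2}{2R}+3R\operatorname{tr}(B_T-\sigma I).\tag7$$

**The trace.** For $\gamma>0$, let $P=\sigma I+\gamma\sum_k\pi_kV_k$. Split $\nabla\mathcal L$ into $A=\sum_k\pi_k\Pi_k\nabla\mathcal L_k$ and a remainder. By (2), $\|A\|^2_{P^{-1}}\le2\Delta/\gamma$. By (5) and Jensen's inequality, the remainder has squared norm at most $2\mu^2\Delta$. So (6) yields
$$\operatorname{tr}(B_T-\sigma I)\le\frac{\gamma r}2+\frac12\sum_t\|G_t\|^2_{P^{-1}}\le\frac{\gamma r}2+2\Big(\frac1\gamma+\frac{\mu^2}\sigma\Big)Z.$$
Take $\sigma=R/n'$ and $\gamma=6R/\eta$ with $\eta\in(0,1)$. Then (7) gives
$$(1-\eta-6\mu^2n')\,\frac{2Z}T\le\bar\pi+3\zeta+\frac{20rR^2}{\eta T}.\tag8$$
The average iterate has error at most $Z/T$, so it remains to show $2Z/T\le\varepsilon$.

**Case $\mu\le n^{-1/2}\log^{-2}m$.** Both $3\zeta$ and $6\mu^2n'$ are at most $1/H_m$. Choose $\eta=1/H_m$ and $T=\lceil20rR^2H_m^2\rceil$. The right side of (8) is at most $\varepsilon-2/H_m\le\varepsilon(1-2/H_m)$, which suffices.

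**Case $\mu\le n^{-1/2}m^{-\delta}$.** We may assume $\delta<\varepsilon$. Use $n'=\lceil nm^\delta\rceil$ instead, so that $\bar\pi\le\varepsilon-\delta$ and $\mu^2n'=o(1)$. With $\eta=\delta/3$ and $T=\lceil180rR^2/\delta^2\rceil$,
$$\frac{2Z}T\le\frac{\varepsilon-2\delta/3+o(1)}{1-\delta/3-o(1)}\le\varepsilon.\qquad\square$$

### A.3 Proof of Theorem 4(a)

Let $\lambda=1/(R^2H_m)$, and let $X_k$ minimize $\Delta_k+\frac\lambda2\|\cdot\|^2$. Comparing with $W_k^*$ gives $\|X_k\|\le R$ and $\Delta_k(X_k)\le\lambda R^2/2$. By stationarity and (2),
$$X_k=-\lambda^{-1}\mathbb E_k\nabla\ell(X_k;z),\qquad\lambda^{-1}\mathbb E_k\|\nabla\ell(X_k;z)\|\le R^2\sqrt{H_m}.$$
In particular, $X_k$ lies in the span of the gradients of cluster $k$. So $X=\sum_{k\le n'}X_k$ has $\Delta(X)\le\varepsilon/2-3/(2H_m)$ by (3).

Let $x$ be an input of cluster $i$. For distinct $j,k\ne i$, the overlap bounds give
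$$\|X_kx\|^2\le\mu^2R^4H_m,\qquad|\langle X_jx,X_kx\rangle|\le\nu\mu^2R^4H_m.$$
Together with $\|X_ix\|\le R$, this yields
$$\|X\Sigma^{1/2}\|^2=\mathbb E\|Xx_z\|^2\le2R^2+2\mu^2R^4H_m\,n'(1+n'\nu).$$
The objective is a convex, 1-smooth function of $W\Sigma^{1/2}$. By (4), any $T\ge\sqrt{2H_m}\,\|X\Sigma^{1/2}\|$ suffices. □

## B PROOFS OF THE LOWER BOUNDS

### B.1 Reduction to polynomials

Consider $J$ *types* $\tau$, each with a positive semidefinite $M_\tau\in\mathbb R^{q\times q}$ and a target $\theta_\tau\in\mathbb R^q$. Split $\mathbb R^d$, with $d=JN$, into orthogonal subspaces $\mathcal H_\tau$ of dimension $N$. Let $P_\tau$ be their projections, and fix unit vectors $a_\tau\in\mathcal H_\tau$. For $Y\in\mathbb R^{d\times q}$, define
$$F(Y)=\frac12\sum_\tau\|P_\tau(Y-Y^*)M_\tau^{1/2}\|^2,\qquad Y^*=\sum_\tau a_\tau\theta_\tau^\top,$$
$$F_T=\inf_\Phi\ \frac12\sum_\tau\big\|M_\tau^{1/2}\big(I-\Phi(M_\tau)M_\tau\big)\theta_\tau\big\|^2.\tag9$$
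Here $\Phi(M)$ ranges over $q\times q$ matrices of polynomials of degree less than $T$ in the entries of $M$.

**Lemma 1.** *Let $\eta\in(0,1)$ and $N\ge q(T+1)(1+J/\eta)+3$. Rotate all $\mathcal H_\tau$ and $a_\tau$ by one Haar-random orthogonal matrix $O$. Every first-order method making $T$ queries to the rotated function has expected final value at least $(1-\eta)F_T$.*

*Proof.* We work in the unrotated frame, where a query $Y$ acts as $O^\top Y$. Let $\mathcal K_t$ be the space of vectors $\sum_\tau(\psi(M_\tau)^\top M_\tau\theta_\tau)a_\tau$, where $\psi$ is a vector of polynomials of degree less than $t$, and let $\mathcal K_0=\{0\}$. A matrix has its columns in $\mathcal K_t$ exactly when it equals $\sum_\tau a_\tau(\Phi(M_\tau)M_\tau\theta_\tau)^\top$ with $\deg\Phi<t$. We have $\nabla F(Y)=\sum_\tau P_\tau(Y-Y^*)M_\tau$. So for any subspace $S$ invariant under all $P_\tau$,
$$\text{columns of }Y\text{ in }S+\mathcal K_t\ \Longrightarrow\ \text{columns of }\nabla F(Y)\text{ in }S+\mathcal K_{t+1}.\tag{10}$$

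Fix the method's random seed and reveal $O$ gradually. After $t$ queries, we maintain an invariant subspace $S$, initially zero, and have revealed $O$ on $\mathcal V=S+\mathcal K_t$. Conditionally on everything revealed, $O$ is uniform among orthogonal matrices with this restriction.

Process the columns $w$ of the next query in turn. If $w\notin O\mathcal V$, normalize its component orthogonal to $O\mathcal V$ and apply $O^\top$. The result $\xi$ is uniform on the unit sphere of $\mathcal V^\perp$. Reveal $\xi$, add every $P_\tau\xi$ to $S$, and reveal $O$ on the enlarged $\mathcal V$. After the last column, enlarge $\mathcal K_t$ to $\mathcal K_{t+1}$ and reveal $O$ there too. By (10), the oracle's answer is determined by what has been revealed. Process the columns of the output in the same way. At most $Q=q(T+1)$ columns are processed in total.

We claim that $S$ stays nearly orthogonal to each $a_\tau$. The new vectors $P_\tau\xi$ are orthogonal to $S$ and to each other. So each column increases $\|P_Sa_\tau\|^2$ by $\langle a_\tau,\xi\rangle^2/\|P_\tau\xi\|^2$. This ratio is scale-invariant, so we may take $\xi$ standard Gaussian on $\mathcal V^\perp$. The numerator then has mean at most 1. The subspace $\mathcal H_\tau\cap S^\perp\cap a_\tau^\perp$ lies in $\mathcal V^\perp$ and has dimension at least $N-Q-1$. The squared projection of $\xi$ onto it is a chi-squared variable, independent of the numerator and at most the denominator. The expected increase is thus at most $1/(N-Q-3)$. At the end,
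$$\mathbb E\sum_\tau\|P_Sa_\tau\|^2\le\frac{JQ}{N-Q-3}\le\eta.$$

The output has columns in $S+\mathcal K_T$. Project each term of $F$ onto $S^\perp$, which commutes with $P_\tau$. For some $\Phi$ of degree less than $T$, the term of type $\tau$ is then at least $1-\|P_Sa_\tau\|^2$ times the corresponding term of (9). So the final value is at least $(1-\sum_\tau\|P_Sa_\tau\|^2)F_T$. □

The next lemma records standard forms of Markov's inequality (see Wilhelmsen, 1974). An *$h$-net* is a subset of $[0,1]$ within distance $h$ of every point of $[0,1]$.

**Lemma 2.** *Let $f$ be a polynomial of degree at most $T$, where $T\ge1$.*

*(a) On $[0,1]$, $\|f^{(i)}\|_\infty\le(2T^2)^i\|f\|_\infty$, and $\|f\|_\infty$ is at most twice the maximum of $|f|$ on any $1/(4T^2)$-net.*

*(b) On the triangle $0\le\beta\le\alpha\le1$, $\|\partial_\beta^if\|_\infty\le(4T^2)^i\|f\|_\infty$, and $\|f\|_\infty$ is at most twice the maximum of $|f|$ on*
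$$\Gamma_2=\{(i,j)/(16T^2):1\le j\le i\le16T^2\}.$$

*Proof.* Markov's inequality states that $\|f'\|_\infty\le2T^2\|f\|_\infty$ on $[0,1]$. On the triangle, apply it to the segments from a point to the three vertices and take differences. This bounds both partial derivatives by $4T^2\|f\|_\infty$. Iterating gives the higher derivatives. In either case, moving to a nearest grid point changes $f$ by at most $\|f\|_\infty/2$. □

**Lemma 3.** *Let $\phi(x)=1+\sum_{i\ge1}c_ix^i$ be a polynomial with $\sum_{i>s}|c_i|\le1$, where $s\ge1$. If $|\phi|\le B$ on a $1/(4s^2)$-net and $B\ge1$, then $|\phi(x)-1|\le9s^2Bx$ on $[0,1]$.*

*Proof.* The truncation of $\phi$ at degree $s$ is bounded by $2B$ on the net. By Lemma 2(a), its derivative is bounded by $8s^2B$. The discarded terms total at most $x$ in absolute value. □

### B.2 Proof of Theorem 2

**Parameters.** Let $T=\lfloor\sqrt n/\log^3m\rfloor$ and $s=\lceil\log m\rceil$. Choose $b$ a power of two such that
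$$g=(b+1)(b^2+1)\in\big[n/(8s^7),\ n/s^7\big].$$
This is possible because doubling $b$ multiplies $g$ by at most 8. The special form of $g$ is needed only for Theorem 3. For $4s^2\le j\le m/g$, *group $j$* consists of the clusters $(j-1)g<k\le jg$.

Use Appendix B.1 with $q=1$ and the following types:

- each $x\in\Gamma=\{i/(4T^2):1\le i\le4T^2\}$, with $M_x=\pi_1x$ and $\theta_x=1/m$;
- each group $j$, with $M_j=\pi_1/(jg)$ and $\theta_j=\sqrt g$.

Rotate the subspaces as in Lemma 1, with $\eta=1/(2H_m)$.

**Losses.** Let $W\in\mathbb R^{(d+m)\times m}$. Write $y\in\mathbb R^d$ for the top part of its first column, and $w_k=\langle D_k,W\rangle$ for the $k$th diagonal entry of its bottom $m\times m$ part. Block 1 consists of $(y,w_1)$, and block $k\ge2$ consists of $w_k$. Different blocks use different rows and columns, and each uses one column.

For $k$ in group $j$, define
$$X_k=D_k-\frac1g\sum_{i\in\text{group }j}D_i+\frac{a_je_1^\top}{\sqrt g},\qquad\mathcal L_k(W)=\frac k{2jg}\big(\langle X_k,W\rangle-1\big)^2.\tag{11}$$
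For ungrouped $k\ge2$, let $\mathcal L_k=\frac12(w_k-1)^2$. Finally, let
$$\mathcal L_1=\frac12(w_1-c)^2+\sum_{x\in\Gamma}\frac x2\Big\|P_xy-\frac{a_x}m\Big\|^2+\sum_j\frac1{2jg}\|(P_j-a_ja_j^\top)y\|^2,$$
where $c\in(0,1)$ makes $\mathcal L_1(0)=1/2$.

The $X_k$ are orthonormal, and the gradients of $\mathcal L_1$ are orthogonal to every $a_je_1^\top$. So Assumption 1 holds. Each loss is convex and 1-smooth with minimum zero, and orthogonality gives a common minimizer. Each cluster has a minimizer of squared norm at most $1+1/m\le R^2$. Only grouped clusters leak, by at most $\sqrt{2/g}\le n^{-1/2}\log^4m$.

**Reduction.** Let $\bar w_j$ be the mean of $w_k$ over group $j$. The group contributes
$$\frac{\pi_1}{2jg}\Big[\sum_{k\in\text{group }j}(w_k-\bar w_j)^2+(a_j^\top y-\sqrt g)^2\Big]$$
to $\mathcal L$. Hence $\mathcal L(W)$ equals $F(y)$ plus a nonnegative function of $w_1,\dots,w_m$ that does not depend on the rotation. Lemma 1 gives $\mathbb E\,\Delta(\hat W)\ge(1-\eta)F_T$, where
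$$2H_mF_T=\inf_{\deg f\le T,\ f(0)=1}\Big[\frac1{m^2}\sum_{x\in\Gamma}xf(x)^2+\sum_j\frac1jf\Big(\frac1{jg}\Big)^2\Big].\tag{12}$$

**The polynomial bound.** We show that the bracket is at least $\varepsilon H_m+1$. We may assume that it is at most $H_m$. Then $f^2\le4T^2m^2H_m\le m^4$ on $\Gamma$, so $|f|\le2m^2$ on $[0,1]$ by Lemma 2(a).

Let $\phi(x)=f(x/(4s^2g))=\sum_ic_ix^i$. Since $2T^2\le4s^2g$, Lemma 2(a) gives $|c_i|\le2m^2/i!$. Therefore $\sum_{i>s}|c_i|\le2m^2/s!\le1$.

The points $4s^2/j$ with $4s^2\le j\le16s^4$ form a $1/(4s^2)$-net. On it, the second sum in (12) gives $\phi^2\le16s^4H_m\le36s^5$. By Lemma 3, every group $j$ satisfies
$$\Big|f\Big(\frac1{jg}\Big)-1\Big|=\Big|\phi\Big(\frac{4s^2}j\Big)-1\Big|\le\frac{j_0}j,\qquad j_0=\lceil216s^{13/2}\rceil.$$
The bracket is thus at least
$$\sum_{j_0<j\le m/g}\frac1j\Big(1-\frac{2j_0}j\Big)\ge\log\frac m{gj_0}-3\ge\varepsilon\log m+\frac12\log s-9\ge\varepsilon H_m+1.$$
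It follows that $2F_T\ge\varepsilon+1/H_m$, and so $2\,\mathbb E\,\Delta(\hat W)\ge\varepsilon+1/(2H_m)$. This is an average over rotations, so the method fails for some rotation. □

### B.3 Proof of Theorem 3

Keep the problem of Appendix B.2, with any fixed rotation, and change only the matrices $X_k$ in (11).

**Rank-one directions.** For a prime power $b$, a generalized quadrangle of order $(b,b)$ exists. Its collinearity graph has $g=(b+1)(b^2+1)$ vertices and degree $b(b+1)$. Its adjacency matrix $A$ has eigenvalues $b-1$ and $-(b+1)$ on $\mathbf 1^\perp$ (Brouwer and Haemers, 2012). Define
$$C_u=I+\frac{\mathbf 1\mathbf 1^\top-I-A}b,\qquad C_v=I+\frac A{b+1}.$$
On $\mathbf 1$ and the two other eigenspaces, $C_u$ has eigenvalues $(b^2+1,0,2)$ and $C_v$ has eigenvalues $(b+1,\frac{2b}{b+1},0)$. Both are positive semidefinite, and
$$C_u^{1/2}C_v^{1/2}=\sqrt g\,\bar e\bar e^\top,\qquad\bar e=\mathbf 1/\sqrt g.$$

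For group $j$, embed $\mathbb R^g$ isometrically in the output space by sending $\bar e$ to $a_j$ and placing $\bar e^\perp$ on the group's rows. Embed it in the input space by sending $\bar e$ to $e_1$ and placing $\bar e^\perp$ on the group's columns. Let $u_k$ and $v_k$ be the respective images of the columns of $C_u^{1/2}$ and $C_v^{1/2}$, and set $X_k=u_kv_k^\top$. Then
$$\sum_{k\in\text{group }j}X_k=\sqrt g\,a_je_1^\top,\qquad\langle u_k,a_j\rangle=\frac1{\sqrt{b+1}},\qquad\langle v_k,e_1\rangle=\frac1{\sqrt{b^2+1}}.\tag{13}$$

The matrices $C_u$ and $C_v$ have unit diagonals and disjoint off-diagonal supports. So the $X_k$ in a group are orthonormal, with both overlaps at most $1/b$. Every other pair of clusters has column overlap zero and row overlap at most $1/b$. Moreover, $1/b\le(4/g)^{1/3}\le n^{-1/3}\log^3m$. Cluster 1 depends only on $We_1$, so the problem is a linear layer. Condition 1 and Assumptions 1 and 2 hold as before.

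**The iterates.** Let $\mathcal X$ be the span of the input coordinates of the ungrouped clusters, including cluster 1. Let $\mathcal Y_t$ be the span of $\mathcal K_t$ and the bottom output coordinates of those clusters. Suppose $W$ has rows in $\mathcal X$ and columns in $\mathcal Y_t$. By (13), $\langle X_k,W\rangle=a_j^\top y/\sqrt g$ for every $k$ in group $j$. The group's contribution to the gradient is therefore
$$\frac{\pi_1}{jg}(a_j^\top y-\sqrt g)\,a_je_1^\top.$$
So $\mathcal L(W)\ge F(y)$, and $\nabla\mathcal L(W)$ is $\nabla F(y)e_1^\top$ plus a combination of ungrouped $D_k$. By (10), this gradient has rows in $\mathcal X$ and columns in $\mathcal Y_{t+1}$.

By induction, the output of a $T$-step row–column span method has rows in $\mathcal X$ and columns in $\mathcal Y_T$. Its error is at least $F_T>\varepsilon/2$. □

### B.4 Proof of Theorem 4(b)

The range of $\mu$ is empty unless $\varepsilon+2\delta\le1$, so assume this. Set
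$$T=\lfloor\mu\sqrt n\,m^{-\delta}\rfloor,\quad s=\lceil8/\delta\rceil,\quad\eta=\delta/6,\quad\lambda_0=\frac{\eta^{3/2}}{18s^3},\quad R=\lambda_0^{-1/2}.$$

**Inputs.** Let $p$ be a power of two between $40\mu^{-2}\log m$ and $80\mu^{-2}\log m$, so $p\le m$. Let $\xi\in\{\pm p^{-1/2}\}^p$ have unbiased, 4-wise independent coordinates and take at most $p^4$ values. Applying a nontrivial additive character to the values of a random polynomial of degree at most 3 over $\mathbb F_p$ gives such signs.

Draw $v_2,\dots,v_m$ independently and uniformly from $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, the inner product of $v_k$ with a fixed unit vector exceeds $\mu$ in magnitude with probability at most $2m^{-20}$. By a union bound, we can fix them so that $|\langle v_j,v_k\rangle|\le\mu$ for $j\ne k$, and $|\langle\xi,v_k\rangle|\le\mu$ always.

Add one coordinate $e_0$, so that $q=p+1$. Cluster $k\ge2$ has the single input $v_k$. The input $x$ of cluster 1 is $e_0$ or $\frac{\sqrt3}2e_0+\frac12\xi$, with probability $1/2$ each. Let $\Sigma_1=\mathbb E_1[xx^\top]$.

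**Imitating a rare cluster.** Let $\kappa=2/(p\mu)^2$. Define $h_k(e_0)=-3\kappa/4$ and, on the other inputs of cluster 1,
$$h_k=\mu^{-2}\big(\langle\xi,v_k\rangle^2-1/p+2/p^2\big).$$
Then $|h_k|\le1$. Four-wise independence gives
$$\mathbb E[\langle\xi,v_k\rangle^2\xi\xi^\top]=p^{-2}\big((1-2/p)I+2v_kv_k^\top\big).$$
Averaging over $\xi$, we obtain $\mathbb E h_k=\kappa$, $\mathbb E[h_k\xi]=0$ and $\mathbb E[h_k\xi\xi^\top]=\kappa v_kv_k^\top$. Consequently,
$$\mathbb E_1[h_k(x)\,xx^\top]=\rho\,v_kv_k^\top,\qquad\rho=\frac\kappa8\ge\frac{\mu^2}{(160\log m)^2}\ge\frac1m.\tag{14}$$

**Losses.** Each type belongs to one cluster. A sample with input $x$ has loss
$$\frac12\sum_\tau\chi_\tau(x)\|P_\tau(W-Y^*)x\|^2,$$
where the sum is over the types of its cluster and $\chi_\tau(x)\in[0,1]$. This gives Condition 1 and zero column overlap, and hence Assumption 1. The objective is a function $F$ as in Appendix B.1.

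Write $M_k(\alpha,\beta)=\frac{\pi_1}2(\alpha\Sigma_1+\beta\rho v_kv_k^\top)$. Each $k\ge2$ is associated with two kinds of types.

- *Decoy types* belong to cluster 1. There is one for each $(\alpha,\beta)\in\Gamma_2$, with $\chi=(\alpha+\beta h_k)/2$ and $\theta=m^{-2}v_k$. By (14), its matrix is $M_k(\alpha,\beta)$.
- *Own types* belong to cluster $k$. There is one for each $\lambda\in\{\lambda_0\}\cup\{i/(4s^2):1\le i\le4s^2\}$, with $\chi=\lambda$ and $\theta=\sqrt{\omega_\lambda/\lambda}\,v_k$. Here $\omega_{\lambda_0}=1-\eta$, and the other $\omega_\lambda$ equal $\eta/(4s^2)$. Its matrix is $\pi_k\lambda v_kv_k^\top=M_k(0,2\lambda/(k\rho))$.

The decoy targets have total squared norm at most $256/m$. Give cluster 1 one more type, with $\chi=1$ and $\theta=ce_0$, where $c^2\le8/7$ makes $\Delta_1(0)=1/2$. Every cluster now has initial error $1/2$ and a minimizer of squared norm at most $1/\lambda_0$. So Assumption 2 holds.

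**The polynomial bound.** Fix $\Phi$ in (9) and $k\ge nm^{-\delta}$. We claim that the types associated with $k$ contribute at least $(1-\eta)^3\pi_k/2$. We may assume that they contribute at most $\pi_k/2$. Define
$$f(\alpha,\beta)=v_k^\top\big(I-\Phi(M)M\big)v_k\quad\text{at }M=M_k(\alpha,\beta).$$
This polynomial has degree at most $T$, and $f(0,0)=1$.

A decoy type contributes at least $\pi_1\beta\rho f(\alpha,\beta)^2/(4m^4)$. Since $\beta\ge1/(16m)$ and $\rho\ge1/m$, we get $f^2\le32m^6$ on $\Gamma_2$. By Lemma 2(b), the coefficients of $\phi(\lambda)=f(0,2\lambda/(k\rho))$ satisfy
$$|c_i|\le\frac{12m^3}{i!}\Big(\frac{8T^2}{k\rho}\Big)^i\le\frac{12m^3}{i!}\,m^{-i\delta/2},$$
because $T^2/(k\rho)=O(m^{-\delta}\log^2m)$. Thus $\sum_{i>s}|c_i|\le12/m\le1$.

The own types contribute $\frac{\pi_k}2\sum_\lambda\omega_\lambda\phi(\lambda)^2$. Hence $|\phi|\le2s/\sqrt\eta$ on the net $\{i/(4s^2)\}$. Lemma 3 gives $|\phi(\lambda_0)-1|\le\eta$. The type $\lambda_0$ alone therefore contributes at least $(1-\eta)^3\pi_k/2$, which proves the claim.

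Summing over $k\ge nm^{-\delta}$,
$$2F_T\ge(1-\delta/2)(\varepsilon+\delta-o(1))\ge\varepsilon+\delta/2-o(1).$$
Lemma 1 now gives $2\,\mathbb E\,\Delta(\hat W)\ge\varepsilon+\delta/3-o(1)>\varepsilon$. The rotation acts only on the output space, so the bound holds when the inputs and their clusters are known. □
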